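# Lower bounds for the step count and the gap size in the layered interior point method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The simplified layered interior point (LIP) algorithm of Vavasis and Ye separates layers at gaps of order $n\bar\chi_A$, and takes $O(n^{3/2}\log(n\bar\chi_A))$ ordinary steps to force one crossover event. We show that both orders are optimal in the worst case. For all large $n$, and for $\log\bar\chi_A$ of any order between $\log n$ and $2^{n/10}$, we construct a stretch of central path that contains no crossover event but takes $\Omega(n^{3/2}\log\bar\chi_A)$ steps to follow. This holds for every method that moves along line segments on which the products $x_is_i$ stay within a fixed ratio of one another. We also show that LIP can fail to terminate when the gap is at most $n\bar\chi_A/4$. A modified algorithm works with a gap of order $\sqrt n\,\bar\chi_A$, and this order is optimal among path-following methods that take layered or Newton steps of length at most one.

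## 1 Introduction

We study the pair of linear programs

$$\text{Primal: minimize } \mathbf c^T\mathbf x \ \text{ subject to } A\mathbf x=\mathbf b,\ \mathbf x\ge\mathbf 0,$$

$$\text{Dual: maximize } \mathbf b^T\mathbf y \ \text{ subject to } \mathbf s=\mathbf c-A^T\mathbf y\ge\mathbf 0,$$

where $A$ is an $m\times n$ matrix of rank $m$ and both problems have interior points. For $\mu>0$, the central path point $(\mathbf x(\mu),\mathbf y(\mu),\mathbf s(\mu))$ is the feasible point with $x_is_i=\mu$ for all $i$. Write $X=\mathrm{diag}(\mathbf x)$, $S=\mathrm{diag}(\mathbf s)$ and $\mathbf e=(1,\dots,1)^T$. A feasible $(\mathbf x,\mathbf y,\mathbf s,\mu)$ is *approximately centered* if its proximity $\|SX\mathbf e/\mu-\mathbf e\|$ is at most $0.2$.

Our main lower bound allows a much larger neighborhood. Call an interior dual point $\mathbf y$ *$\omega$-central* if there are a primal feasible $\mathbf x$ and a number $\nu>0$ with

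$$\nu\le x_is_i\le\omega\nu\qquad(i=1,\dots,n).\tag{1}$$

Any point of proximity at most $\beta<1$, in the 2-norm or the $\infty$-norm, satisfies (1) with $\omega=(1+\beta)/(1-\beta)$.

The LIP algorithm of Vavasis and Ye [11] reaches an optimal solution in $O(n^{7/2}\log(n\bar\chi_A))$ steps. Here $\bar\chi_A=\sup_D\|A^T(ADA^T)^{-1}AD\|$, with $D$ ranging over positive diagonal matrices. In a later note [12] they simplified the analysis and lowered the parameters of the algorithm. Two of these are the gap size $g$ and the number $n_1(A)$ of ordinary steps that force a *crossover event*. Mizuno, Megiddo and Tsuchiya [7] showed that there can be order $n^2$ such events. Here we determine how much further $n_1(A)$ and $g$ can be lowered.

Section 3 proves that, for fixed $\omega$, following the central path through $\omega$-central points can take $\Omega(n^{3/2}\log\bar\chi_A)$ line segments. Section 4 shows that all these segments may be needed before a single crossover event occurs, so the order of $n_1(A)$ is optimal. Section 5 shows that the order $n\bar\chi_A$ of the gap is optimal for LIP. Section 6 shows that the threshold becomes $\sqrt n\,\bar\chi_A$ when the rule for choosing steps may be changed.

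The closest earlier lower bounds are of two kinds. Redundant Klee–Minty cubes force nearly $\sqrt n$ steps [5], and Mut and Terlaky [9] obtained $n^{1/2-\epsilon}$ predictor–corrector steps per constant reduction of $\mu$. Allamigeon, Benchimol, Gaubert and Joswig [1] obtained exponentially many steps, using matrix entries that are doubly exponential in $n$. We know of no earlier lower bound of the form $n^a\log\bar\chi_A$ with $a>1$. Our construction borrows from both kinds, as indicated in Section 3. Logarithms are to base 2.

## 2 The parameters of the LIP algorithm

We recall what is needed from [12]. At an approximately centered point, put $\delta_i=(\mu s_i/x_i)^{1/2}$ and $\Delta=\mathrm{diag}(\boldsymbol\delta)$. Sort the $\delta_i$ in increasing order, and cut the list wherever the ratio of two neighbors exceeds $g>1$. The pieces $J_1,J_2,\dots$ are the *layers*, and a subscript $k$ on a vector or matrix denotes its part in $J_k$. The smallest and largest $\delta_i$ in $J_k$ are denoted $\phi_k$ and $\theta_k$. They satisfy $\theta_k\le g^n\phi_k$ and $g\theta_k<\phi_{k+1}$.

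The dual *layered least-squares* (LLS) step $\delta\mathbf s^*=-A^T\delta\mathbf y^*$ minimizes the norms $\|\Delta_k^{-1}(\mathbf s_k+\delta\mathbf s_k)\|$ lexicographically, starting from the lowest layer. The primal step $\delta\mathbf x^*\in\ker A$ does the same for $\|\Delta_k(\mathbf x_k+\delta\mathbf x_k)\|$, starting from the highest. Let $(\mathbf x^*,\mathbf y^*,\mathbf s^*)$ be the result of the full step, and set

$$\boldsymbol\zeta=\Delta\mathbf x/\mu=\Delta^{-1}\mathbf s,\qquad \tilde{\mathbf x}=\Delta\mathbf x^*/\mu,\qquad\tilde{\mathbf s}=\Delta^{-1}\mathbf s^*,$$

$$\gamma_k^{\rm P}=\|\tilde{\mathbf x}_k-\boldsymbol\zeta_k\|_\infty,\qquad\gamma_k^{\rm D}=\|\tilde{\mathbf s}_k-\boldsymbol\zeta_k\|_\infty.$$

Note that $\zeta_i^2=x_is_i/\mu\in[0.8,1.2]$.

A main-loop iteration compares $\gamma_k^{\rm P}$ and $\gamma_k^{\rm D}$ with $1/(4\sqrt n)$. It is in *Case I* if both reach this value in some layer, in *Case II* if neither does in some layer, and in *Case III* otherwise. The algorithm can terminate only in Case III. In Case I it takes

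$$n_1(A)=c_0\sqrt n\,(2\log\bar\chi_A+4\log n+2n\log g+\log320)\tag{2}$$

ordinary path-following steps. Here $c_0$ is a constant such that $c_0\sqrt n\log(\mu/\mu')$ steps reduce $\mu$ to $\mu'$.

A *crossover event* $(\mu',\mu,i,j)$ involves an index $i$ with $s_i>0$ at some optimum and an index $j$ with $x_j>0$ at some optimum. It requires that the layer of $i$ be no higher than that of $j$ at the iterate with parameter $\mu$, and that

$$s_i(\mu'')\ge5g^ns_j(\mu'')\quad\text{for all }\mu''\in(0,\mu'],\tag{3}$$

where $\mu'<\mu$. No pair crosses twice, so a run has at most $n^2/4$ events. Theorem 1 of [12] shows that every nonterminal main-loop iteration produces one when

$$g=16\sqrt{1.2}\;n(\bar\chi_A+1).\tag{4}$$

With this gap, (2) is $O(n^{3/2}\log(n\bar\chi_A))$.

We also use the formula

$$\bar\chi_A=\max_I\|A_I^{-1}A\|,\tag{5}$$

where $A_I$ ranges over the nonsingular $m\times m$ submatrices of $A$; see [10].

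## 3 A central path with many turns

Fix integers $\omega\ge2$ and $n\ge4000\omega$, and a number $K$ with $\log n\le K\le2^{n/10}$. Choose integers $T,L,r,W$ as follows.

- $T=\lfloor n/8\rfloor$.
- $L\in\{\lceil\log K\rceil,\lceil\log K\rceil+1\}$ is such that $n-L$ is odd.
- $r$ is the largest integer with $4^r\le n/(192\omega)$.
- $W$ is determined by $n=(2T+1)+3L+2r+2W$.

Then $K\le2^L<4K$ and $r\ge2$. Also $2W\ge0.45n-7-\log n\ge n/4$, so $W\ge24\omega4^r$. Put

$$\lambda_l=(18\omega)^{2^{L-l}}\quad(0\le l\le L),\qquad R=n\lambda_0.$$

Thus $\lambda_{l-1}=\lambda_l^2$ and $\lambda_1\cdots\lambda_L\le\lambda_0$.

The coordinates of $\mathbf y$ are $u_0,\dots,u_T$, $z_1,\dots,z_L$, $v_1,\dots,v_r$ and $\xi_1,\dots,\xi_W$. The following symbols abbreviate linear forms in $\mathbf y$:

$$\begin{aligned}
P_0&=R^2\sum_{t\text{ even}}u_t,& Q_0&=R^2\sum_{t\text{ odd}}u_t,\\
P_l&=\lambda_lz_l,& Q_l&=P_{l-1}+Q_{l-1}\quad(1\le l\le L),\\
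h&=P_L+Q_L,& w_0&=P_L-Q_L,\\
f&=4^rh-\sum_{j=1}^r4^{r-j}v_j,\qquad& w_j&=2v_j-h\quad(1\le j\le r).
\end{aligned}\tag{6}$$

The dual problem is to maximize $-G$, where $G=\sum_{t=0}^TR^{-t}u_t$, subject to these $n$ inequalities:

$$\begin{array}{lll}
\text{(a)}& u_0\ge0,\quad 0\le u_t\le R^{-t}&(1\le t\le T),\\
\text{(b)}& z_l\ge0,\quad z_l\le P_{l-1},\quad z_l\le Q_{l-1}&(1\le l\le L),\\
\text{(c)}& v_j\ge w_{j-1},\quad v_j\ge-w_{j-1}&(1\le j\le r),\\
\text{(d)}& 0\le\xi_k\le f&(1\le k\le W).
\end{array}\tag{7}$$

As $G$ decreases, group (a) swings the ratio $P_0/Q_0$ up and down order $n$ times. The high powers of $R$ that do this occur only in $\mathbf b$ and $\mathbf c$, so they do not affect $\bar\chi_A$. Each level of (b) doubles the number of swings and reduces their amplitude. Each level of (c) doubles it again with almost no loss of amplitude, because the many constraints in (d) keep those in (c) nearly tight.

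Group (b) adapts the minimum-and-sum recursion of [1]. Group (c) is a folding in the manner of Ben-Tal and Nemirovski [2], with the coefficients of the sawtooth expansion of a parabola [13]. The idea of steering the path by a large number of constraints is that of [5].

**Lemma 1** *Problem (7) has the unique optimum $\mathbf y=\mathbf 0$, and its primal has an interior point. There is a feasible $\hat{\mathbf y}$ with $G(\hat{\mathbf y})\le R^{-T}$ and all slacks at least $R^{-T}/2$. The matrix $A$ is integral, has full row rank, and satisfies $R^2\le\bar\chi_A\le R^{10}$.*

**Proof.** Feasible points have $G\ge0$ and $v_j\ge0$. If $G=0$, then all $u_t$ and $z_l$ vanish, so $h=0$. Then $f\ge0$ forces all $v_j$ and $\xi_k$ to vanish. Hence $\mathbf 0$ is the unique optimum. In particular, no $\mathbf d\ne\mathbf 0$ has $A^T\mathbf d\le\mathbf 0$ and $\mathbf b^T\mathbf d\ge0$. Stiemke's theorem now gives an $\mathbf x>\mathbf 0$ with $A\mathbf x=\mathbf b$.

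Let $\sigma=R^{-T}/2$, and define $\hat{\mathbf y}$ successively by

$$u_t=\sigma,\qquad z_l=\tfrac12\min(P_{l-1},Q_{l-1}),\qquad v_j=|w_{j-1}|+\sigma,\qquad\xi_k=f/2.$$

All $P_l$ and $Q_l$ are at least $R^2\sigma$. Since $|w_0|\le h$, induction gives $v_j\le h+(2^j-1)\sigma\le2h$. Hence $f\ge4^rh/3\ge2\sigma$. Thus every slack is at least $\sigma$, and $G\le2\sigma$.

The constraints $u_t\ge0$, $z_l\ge0$, $v_j\ge w_{j-1}$ and $\xi_k\ge0$ give a nonsingular triangular submatrix $A_I$. When $P_0-z_1$ is written in terms of their slacks, $u_0$ has coefficient $R^2$. So $\bar\chi_A\ge R^2$ by (5).

For the upper bound, take any $m$ of the constraints. Regard the symbols in (6) as new variables, and append the equations (6) as new rows. These rows are unit triangular in the new variables, so the absolute value of the determinant is unchanged.

Each row from (a) or (d) now has at most one entry $1$, at most one entry $-1$, and no other nonzero entry. Such rows, together with any unit vectors, form a totally unimodular matrix. By multilinearity, the determinant is therefore bounded in absolute value by the product of the 1-norms of the remaining rows. The contributions to this product are at most

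- $nR^2$ for each of $P_0$ and $Q_0$,
- $24\lambda_l$ for $P_l$, $Q_l$ and level $l$ of (b) together,
- $16$ for $w_j$ and level $j$ of (c) together,
- $18\cdot4^r$ for $h$, $w_0$ and $f$ together.

Since $24^L\le\lambda_0$ and $18\cdot64^r\le n^3$, every $m\times m$ minor of $A$ is at most $n^5R^4\lambda_0^2=n^3R^6$ in absolute value. Nonzero minors are at least 1 in absolute value. Cramer's rule and (5) give $\bar\chi_A\le n^4R^6\le R^{10}$. ∎

The next two lemmas locate the $\omega$-central points. We call $x_i$ the *multiplier* of constraint $i$. If a change $\dot{\mathbf y}$ in $\mathbf y$ changes the slacks by $\dot{\mathbf s}$ and $G$ by $\dot G$, then $A\mathbf x=\mathbf b$ gives

$$\mathbf x^T\dot{\mathbf s}=\dot G.\tag{8}$$

Put $\rho_l=\lambda_l/(6\omega)$, so that $\rho_L=3$.

**Lemma 2** *Let $\mathbf y$ be $\omega$-central, with $\mathbf x$ and $\nu$ as in (1). Then:*

1. *$\nu\le G\le\mathbf x^T\mathbf s\le n\omega\nu$.*
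2. *$z_l\ge\min(P_{l-1},Q_{l-1})/(3\omega)$ for $1\le l\le L$.*
3. *If $G=R^{-2t}$ with $1\le t\le T$, then $P_0/Q_0\ge\rho_0$ when $t$ is even, and $P_0/Q_0\le1/\rho_0$ when $t$ is odd.*

**Proof.** Raise one variable $u_t$ or $z_l$ by 1. Keep the other $u$'s and $z$'s and all $\xi$'s fixed, and set $\dot v_j=|\dot w_{j-1}|$ successively. None of the forms $P_0,Q_0,\dots,P_L,Q_L$ decreases, so $|\dot w_0|\le\dot h$. By induction, $0\le\dot v_j\le\dot h$ and $|\dot w_j|\le\dot h$. Hence $\dot f\ge0$. The only slacks that decrease are therefore those of the upper bounds on the raised variable. By (8), the multiplier of its lower bound is at most $\dot G$ plus the multipliers of its upper bounds.

For $u_0$ this gives $\nu/u_0\le1$, so $G\ge u_0\ge\nu$. Also $\mathbf x^T\mathbf s=\mathbf c^T\mathbf x+G\ge G$, because $\mathbf c\ge\mathbf 0$. This proves part 1.

For $z_l$ it gives $\nu/z_l\le2\omega\nu/(\min(P_{l-1},Q_{l-1})-z_l)$, which proves part 2.

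For $u_t$ with $t\ge1$ it gives

$$\frac{\nu}{u_t}\le R^{-t}+\frac{\omega\nu}{R^{-t}-u_t}.$$

So either $u_t\ge\nu R^t/2$ or $u_t\ge R^{-t}/(2\omega+1)$. If $G=R^{-2t}$, part 1 yields $u_t\ge R^{-t}/(2\omega n)$ in both cases.

On the other hand, $u_{t'}\le R^{-t-|t-t'|}$ for $t'\ne t$. For $t'>t$ this is constraint (a), and for $t'<t$ it follows from $u_{t'}\le GR^{t'}$. The variables whose parity is opposite to that of $t$ thus sum to at most $3R^{-t-1}$. Since $R/(6\omega n)=\rho_0$, part 3 follows. ∎

Let $\Lambda(a)=2|a|-1$, and let $\Lambda^r$ be its $r$th iterate.

**Lemma 3** *At every $\omega$-central point, $|w_r/h-\Lambda^r(w_0/h)|\le1/2$.*

**Proof.** Let $Z$ be the sum of the multipliers of the constraints $\xi_k\le f$. Their slacks are at most $f\le4^rh$, so $Z\ge W\nu/(4^rh)$.

Let $x_j^+$ and $x_j^-$ be the multipliers of $v_j\ge w_{j-1}$ and $v_j\ge-w_{j-1}$, and put $x_{r+1}^\pm=0$. Applying (8) to a change in $v_j$ alone gives

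$$x_j^++x_j^-=4^{r-j}Z+2(x_{j+1}^+-x_{j+1}^-).$$

Define $\psi_j=(x_j^++x_j^-)/(2\cdot4^{r-j}Z)$. Then $\psi_{r+1}=0$ and $|\psi_j-\frac12|\le\frac12\psi_{j+1}$. Both $\psi_j$ and $1-\psi_j$ are thus at least $(1-\psi_{j+1})/2$, which is positive by downward induction. One of them is at least $1/2$. Consequently

$$\frac1{\psi_j}+\frac1{1-\psi_j}\le\frac2{1-\psi_{j+1}}+2.$$

Multiply by $2^j$ and sum. The terms $2^j/(1-\psi_j)$ telescope, leaving

$$\sum_{j=1}^r\frac{2^j}{\psi_j}\le2^{r+1}+2^{r+2}=6\cdot2^r.\tag{9}$$

The smaller slack at level $j$ of (c) is $\tau_j=v_j-|w_{j-1}|$. By (1),

$$\tau_j\le\frac{2\omega\nu}{x_j^++x_j^-}\le\frac{\omega4^jh}{W\psi_j}.$$

Now $w_j/h=\Lambda(w_{j-1}/h)+2\tau_j/h$, and $\Lambda$ has Lipschitz constant 2 on the real line. Using (9), we obtain

$$\left|\frac{w_r}h-\Lambda^r\!\left(\frac{w_0}h\right)\right|\le\sum_{j=1}^r2^{r-j+1}\frac{\tau_j}h\le\frac{12\omega4^r}W\le\frac12.\qquad∎$$

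**Theorem 1** *Let $\omega\ge2$ and $n\ge4000\omega$ be integers, and let $\log n\le K\le2^{n/10}$. Problem (7) satisfies*

$$K\le\log\bar\chi_A\le50K\log(18\omega).$$

*Suppose a continuous curve of $\omega$-central points starts with $G\ge R^{-12}$, ends with $G\le R^{2-T}$, and consists of $q$ polynomial arcs of degree at most $d$. Then*

$$qd\ge\frac{n^{3/2}K}{1000\sqrt\omega}.$$

*In particular, for fixed $\omega$, a polygonal curve of this kind has $\Omega(n^{3/2}\log\bar\chi_A)$ segments.*

**Proof.** We have $\log R=\log n+2^L\log(18\omega)$, which lies between $K$ and $5K\log(18\omega)$. Lemma 1 now gives the bounds on $\bar\chi_A$.

Call a subarc an *$l$-swing* if $P_l/Q_l\ge\rho_l$ at one end and $P_l/Q_l\le1/\rho_l$ at the other. Cut the curve where $G$ first reaches $R^{-2t}$, for $t=6,\dots,\lfloor T/2\rfloor-1$. By part 3 of Lemma 2, this gives $\lfloor n/16\rfloor-7\ge n/17$ consecutive $0$-swings.

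Every $(l-1)$-swing splits into two $l$-swings. Indeed, at both of its ends,

$$\frac{P_l}{Q_l}\le\lambda_l\,\frac{\min(P_{l-1},Q_{l-1})}{\max(P_{l-1},Q_{l-1})}\le\frac{\lambda_l}{\rho_{l-1}}=\frac1{\rho_l}.$$

Between the ends there is a point with $P_{l-1}=Q_{l-1}$. At that point, part 2 of Lemma 2 gives $P_l/Q_l\ge\lambda_l/(6\omega)=\rho_l$. So the curve contains at least $2^Ln/17$ nonoverlapping $L$-swings.

Since $\rho_L=3$, the ratio $w_0/h$ traverses $[-\frac12,\frac12]$ on each $L$-swing. At the points $k2^{1-r}$, for integers $|k|\le2^{r-2}$, the function $\Lambda^r$ is alternately $1$ and $-1$. By Lemma 3, each $L$-swing therefore contains $2^{r-1}$ nonoverlapping subarcs on which $w_r$ passes from one strict sign to the other. The choice of $r$ gives $2^{r-1}>\sqrt{n/\omega}/56$. In total there are at least $n^{3/2}K/(952\sqrt\omega)$ such subarcs.

Charge the first zero of $w_r$ on each subarc to the polynomial arc along which the curve arrives at it. Because $w_r$ is linear in $\mathbf y$, it restricts to a nonzero polynomial of degree at most $d$ on that arc. So no arc is charged more than $d$ times. ∎

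## 4 The order of $n_1(A)$ is optimal

We now show that no crossover event occurs on the stretch of path used in Theorem 1.

**Lemma 4** *Let $\mathbf y$ be an $\omega$-central point of (7) with $R^{-T}\le G\le R^{-10}$. Then all slacks lie in $[R^{-T-1},R^{-1}]$. When they are sorted, the ratio of two neighbors is at most $2R$.*

**Proof.** We have $u_0\le G$, and $u_t\le\min(R^{-t},GR^t)\le\sqrt G$ for $t\ge1$. Thus all $u_t\le R^{-5}$, and $P_0+Q_0\le nR^{-3}$. By (b),

$$P_{l-1}+Q_{l-1}\le P_l+Q_l\le\lambda_l(P_{l-1}+Q_{l-1}),$$

so $h\le R^{-2}$. Since $f\ge0$, each $v_j$ is at most $4^rh$. All slacks in (b), (c) and (d) are therefore at most $2\cdot4^rh\le R^{-1}$. Those in (a) are also at most $R^{-1}$.

Let $\hat{\mathbf s}$ be the slack vector of the point $\hat{\mathbf y}$ in Lemma 1. As $G(\hat{\mathbf y})\le G(\mathbf y)$, equation (8) gives $\mathbf x^T\hat{\mathbf s}\le\mathbf x^T\mathbf s\le n\omega\nu$. Hence

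$$s_i\ge\frac\nu{x_i}\ge\frac{\hat s_i}{n\omega}\ge R^{-T-1}.$$

Finally, for each $t=1,\dots,T$, one of the slacks $u_t$ and $R^{-t}-u_t$ lies in $[R^{-t}/2,R^{-t}]$. These slacks leave no ratio gap larger than $2R$ in $[R^{-T-1},R^{-1}]$. ∎

**Theorem 2** *Consider problem (7) with any gap $g\ge\bar\chi_A$, and put $\mu^0=R^{-11}$ and $\mu^1=R^{1-T}$.*

1. *Every approximately centered point with $\mu^1\le\mu\le\mu^0$ has a single layer and is in Case I.*
2. *Suppose a polygonal curve of $\omega$-central points leads from an approximately centered point with parameter $\mu^0$ to one with parameter $\mu'$, and a crossover event $(\mu',\mu^0,i,j)$ occurs. Then the curve has at least $n^{3/2}K/(1000\sqrt\omega)$ segments.*

**Proof.** An approximately centered point satisfies (1) with $\nu=0.8\mu$. By Lemma 2 it has $0.8\mu\le G\le1.2n\mu$, and so

$$\mu/R\le G\le R\mu.\tag{10}$$

Thus Lemma 4 applies when $\mu^1\le\mu\le\mu^0$. Since $\delta_i=s_i/\zeta_i$, neighbors in the sorted list of the $\delta_i$ have ratio at most $2\sqrt{1.5}\,R<R^2\le g$. Hence there is one layer.

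It follows that $\boldsymbol\zeta-\tilde{\mathbf x}$ and $\boldsymbol\zeta-\tilde{\mathbf s}$ are the orthogonal projections of $\boldsymbol\zeta$ onto $\Delta\ker A$ and $\Delta^{-1}\operatorname{range}A^T$. Each of these subspaces contains a nonzero vector $\mathbf a\ge\mathbf 0$. For the first, the two columns of $A$ that bound $u_1$ sum to zero. For the second, use the vector $\dot{\mathbf s}$ obtained by raising $u_0$ in the proof of Lemma 2. Each projection therefore has length at least $\boldsymbol\zeta^T\mathbf a/\|\mathbf a\|\ge\sqrt{0.8}$. So $\gamma_1^{\rm P}$ and $\gamma_1^{\rm D}$ are at least $\sqrt{0.8/n}$, which proves part 1.

If $\mu^1\le\mu'\le\mu^0$, Lemma 4 gives $s_i(\mu')/s_j(\mu')\le R^T<5g^n$, contradicting (3). Hence $\mu'<\mu^1$. By (10), the curve starts with $G\ge R^{-12}$ and ends with $G\le R^{2-T}$. Theorem 1 completes the proof. ∎

For fixed $\omega$ and the gap (4), formula (2) gives $n_1(A)=O(n^{3/2}K)$ on this problem. Therefore Theorem 1 of [12] becomes false if $n_1(A)$ is multiplied by a sufficiently small constant. This remains so when the ordinary steps are replaced by the best possible line segments of $\omega$-central points.

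## 5 The order of the gap is optimal for LIP

One use of a large gap in [12] is to exclude Case II, but that conclusion holds for every $g$. Let $U_k$ be the set of $\mathbf u$ such that $A_k\mathbf u$ is spanned by the columns in lower layers. The least-squares conditions in layer $k$ say that $\tilde{\mathbf x}_k\perp\Delta_kU_k$ and $\tilde{\mathbf s}_k\perp\Delta_k^{-1}U_k^\perp$. These two subspaces are orthogonal complements (compare [4]), so $\tilde{\mathbf x}_k^T\tilde{\mathbf s}_k=0$. One of the two vectors thus has a nonpositive entry, and $\max(\gamma_k^{\rm P},\gamma_k^{\rm D})\ge\sqrt{0.8}$.

A large gap is needed instead for leaving Case I. Let $n\ge100$, $M\ge1$, $H\ge2$ and $\epsilon\ge0$. Consider maximizing $\epsilon y_1-y_2$ with the slacks

$$s_1=y_1,\quad s_2=1-y_1,\quad s_3=y_2,\quad s_4=1-y_2,\quad s_i=M(H-y_1)\ \ (5\le i\le n).\tag{11}$$

The matrix depends only on $n$ and $M$. By (5), $\bar\chi_A=\sqrt{2+(n-4)M^2}$. So $\bar\chi_A$ can be given any value of at least $\sqrt n$, and

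$$M(n-4)\ge0.96\sqrt n\,\bar\chi_A.\tag{12}$$

With $\Phi=M\sum_{i\ge5}x_i$, the primal equations are

$$x_1=x_2+\Phi-\epsilon,\qquad x_3=1+x_4.\tag{13}$$

The LLS problems split into a part for $y_1$ and a part for $y_2$. Suppose that the indices $i\ge5$ lie in higher layers than $1,\dots,4$. If 1 and 2 share a layer, then

$$y_1^*=\frac{x_2/s_2}{x_1/s_1+x_2/s_2}.\tag{14}$$

Otherwise the step makes the slack in the lower of their two layers zero. The same description applies to $y_2^*$, with indices 3 and 4, so $0\le y_2^*\le1$.

**Theorem 3** *Let $n\ge100$, $\epsilon=0$ and $H=(n-4)\sqrt n/3$. If $1<g\le n\bar\chi_A/4$, then every approximately centered point of (11) is in Case I. Hence LIP never terminates on this problem.*

**Proof.** For $i\ge5$ and $j\le4$, inequality (12) and $H\ge320$ give

$$\delta_i/\delta_j\ge M(H-1)/\sqrt{1.5}>n\bar\chi_A/4.$$

So the description above applies. Since $\epsilon=0$, the part of $\mathbf x$ outside $\{3,4\}$ lies in $\ker A$. Therefore $x_1^*=x_2^*=0$, and $\gamma_k^{\rm P}\ge\sqrt{0.8}$ in any layer containing 1 or 2.

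If 1 and 2 are in different layers, then $\gamma_k^{\rm D}\ge\sqrt{0.8}$ in the lower one, and Case I holds.

Suppose they share the layer $J_k$, and put $D=x_1/s_1+x_2/s_2$. By (13) and (14), $\delta y_1^*=-\Phi/D$. The squares of entries 1 and 2 of $\Delta^{-1}\delta\mathbf s^*$ then sum to $\Phi^2/(\mu D)$. As $x_2\le x_1$, we have $D\le2x_1^2/(0.8\mu)$. It follows that $\gamma_k^{\rm D}\ge\sqrt{0.2}\,\Phi/x_1$.

One of $s_1,s_2$ is at least $1/2$, so $x_2\le2.4\mu$. Also $\Phi\ge0.8\mu(n-4)/H=2.4\mu/\sqrt n$. Thus

$$\gamma_k^{\rm D}\ge\frac{\sqrt{0.2}\,\Phi}{\Phi+2.4\mu}\ge\frac{\sqrt{0.2}}{1+\sqrt n}>\frac1{4\sqrt n}.\qquad∎$$

## 6 The smallest gap for a modified algorithm

Theorem 3 exploits the test that separates Case I from Case III. Dropping that test saves a factor of order $\sqrt n$ in the gap. The key is to estimate the error in all layers together, whereas Lemma 1 of [12] treats one layer at a time.

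We use two known facts. First, the LLS steps are limits of weighted least-squares steps [11, Lemmas 4 and 5]. For fixed layers and weights, the maps $\mathbf x\mapsto\delta\mathbf x^*,\mathbf x^*$ and $\mathbf s\mapsto\delta\mathbf s^*,\mathbf s^*$ are therefore linear, with norm at most $\bar\chi_A+1$. Second, let $\delta\mathbf x^{*[k]}$ and $\delta\mathbf s^{*[k]}$ be the *focused* steps, obtained by first setting $\mathbf x$ and $\mathbf s$ to zero outside $J_k$. Lemma 2 of [12] states, after scaling, that

$$\Delta_k\delta\mathbf x_k^{*[k]}/\mu+\Delta_k^{-1}\delta\mathbf s_k^{*[k]}=-\boldsymbol\zeta_k.\tag{15}$$

**Lemma 5** *If $g\ge23\sqrt n(\bar\chi_A+1)$, then $\|\tilde{\mathbf x}+\tilde{\mathbf s}-\boldsymbol\zeta\|\le0.1$ at every approximately centered point.*

**Proof.** The LLS step is the sum of the focused steps. The vector $\delta\mathbf x^{*[k]}$ vanishes above layer $k$, and $\delta\mathbf s^{*[k]}$ vanishes below it. So (15) gives

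$$(\tilde{\mathbf x}+\tilde{\mathbf s}-\boldsymbol\zeta)_l=\sum_{k>l}\Delta_l\delta\mathbf x_l^{*[k]}/\mu+\sum_{k<l}\Delta_l^{-1}\delta\mathbf s_l^{*[k]}.$$

For $k>l$, the $k$th term has norm at most $(\bar\chi_A+1)(\theta_l/\phi_k)\|\boldsymbol\zeta_k\|$. For $k<l$, the same bound holds with $\theta_k/\phi_l$. In both cases the ratio is at most $g^{-|k-l|}$. Young's convolution inequality now yields

$$\|\tilde{\mathbf x}+\tilde{\mathbf s}-\boldsymbol\zeta\|\le\frac{2(\bar\chi_A+1)}{g-1}\|\boldsymbol\zeta\|\le\frac{2\sqrt{1.2}}{22}<0.1.\qquad∎$$

Products of vectors are taken entrywise below. Define Algorithm LIP′ by the following main-loop iteration, which has no cases. Put

$$\bar\alpha=\min(1,4\|\tilde{\mathbf x}\tilde{\mathbf s}\|),$$

and move to $\bar\alpha(\mathbf x,\mathbf y,\mathbf s)+(1-\bar\alpha)(\mathbf x^*,\mathbf y^*,\mathbf s^*)$, with parameter $\bar\alpha\mu$. Stop if $\bar\alpha=0$. Otherwise recenter, and take ordinary short Newton steps until the parameter is

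$$\mu'=\frac{\bar\alpha\mu}{20(\bar\chi_A+1)^2n^{3.5}g^{2n}}.$$

**Theorem 4** *With $g=23\sqrt n(\bar\chi_A+1)$, Algorithm LIP′ reaches an optimal solution from any approximately centered point in at most $n^2/4+1$ main-loop iterations. Each of them takes $O(n^{3/2}\log(n\bar\chi_A+1))$ steps.*

**Proof.** For $0<\alpha\le1$, let $\mathbf x^+=\alpha\mathbf x+(1-\alpha)\mathbf x^*$ and $\mathbf s^+=\alpha\mathbf s+(1-\alpha)\mathbf s^*$. Then

$$\frac{\mathbf x^+\mathbf s^+}{\alpha\mu}=\boldsymbol\zeta^2+(1-\alpha)\,\boldsymbol\zeta(\tilde{\mathbf x}+\tilde{\mathbf s}-\boldsymbol\zeta)+\frac{(1-\alpha)^2}\alpha\,\tilde{\mathbf x}\tilde{\mathbf s}.$$

For $\alpha\ge\bar\alpha$, Lemma 5 bounds the proximity by $0.2+0.11+0.25<0.65$. By continuity these points are strictly feasible. If $\bar\alpha=0$, their limit is optimal. Otherwise two Newton steps restore proximity $0.2$, as in Section 2 of [12].

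It remains to find a crossover event when $\bar\alpha>0$. By the definition of $\bar\alpha$, some layer $k$ has $\|\tilde{\mathbf x}_k\|_\infty\|\tilde{\mathbf s}_k\|_\infty\ge\bar\alpha/(4\sqrt n)$. We derive the estimates of Lemma 4 of [12] again, to show that they do not depend on $g$.

Let $(\bar{\mathbf x},\bar{\mathbf s})$ be optimal. With layers and weights fixed, $\mathbf s_k^*$ is unchanged if $\mathbf s$ is replaced by $\bar{\mathbf s}$. It is also unchanged if the entries above layer $k$ are then set to zero. Hence some $i$ in layer $k$ or below has

$$\bar s_i\ge\frac{\phi_k\|\tilde{\mathbf s}_k\|_\infty}{(\bar\chi_A+1)\sqrt n}.$$

In the same way, some $j$ in layer $k$ or above has

$$\bar x_j\ge\frac{\mu\|\tilde{\mathbf x}_k\|_\infty}{\theta_k(\bar\chi_A+1)\sqrt n}.$$

For every $\mu''>0$ we have $\mathbf x(\mu'')^T\bar{\mathbf s}+\bar{\mathbf x}^T\mathbf s(\mu'')=n\mu''$. This implies $s_i(\mu'')\ge\bar s_i/n$ and $x_j(\mu'')\ge\bar x_j/n$. For $\mu''\le\mu'$, therefore,

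$$\frac{s_i(\mu'')}{s_j(\mu'')}=\frac{s_i(\mu'')x_j(\mu'')}{\mu''}\ge\frac{\bar\alpha\mu}{4(\bar\chi_A+1)^2n^{3.5}g^n\mu''}\ge5g^n.\qquad∎$$

To state a matching lower bound, fix $\beta\in(0,1)$. A *gap-$g$ method* generates feasible iterates with $\|SX\mathbf e/\mu-\mathbf e\|_\infty\le\beta$ and nonincreasing $\mu$. Each step has any length $\alpha\in[0,1]$. Its direction is either the LLS direction for the gap $g$, or a feasible Newton direction satisfying

$$S\delta\mathbf x+X\delta\mathbf s=\hat\mu\mathbf e-XS\mathbf e$$

for any target $\hat\mu\ge0$. The method stops when a step lands on an optimal solution, and that last step need not stay near the path. LIP′ is such a method with $\beta=0.65$.

**Theorem 5** *Let $\omega=(1+\beta)/(1-\beta)$ and $n\ge100\omega^4$. Put $F=32\omega^4$, and take $H=(n-4)/F$ and $0<\epsilon<1/2$ in (11). If $1<g\le\sqrt n\,\bar\chi_A/(100\omega^5)$, then every gap-$g$ method started with $\mu=1/4$ takes at least $\log\log(1/\epsilon)-C$ steps, where $C$ depends only on $\beta$. In particular, its number of steps has no bound in terms of $A$ alone.*

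**Proof.** Each iterate satisfies (1) with $\nu=\min_ix_is_i$. Note that $H\ge2$. By (12), $\delta_i/\delta_j\ge MH/(2\sqrt\omega)>g$ for $i\ge5$ and $j\le4$. So the description of the LLS step in Section 5 applies.

We have $F\nu\le\Phi\le2F\omega\nu$. If $y_1\le1/2$, then (13) gives $x_1\le4F\omega\nu$. Hence every iterate satisfies

$$y_1\ge\frac1{4\omega F}.\tag{16}$$

Since $x_3\ge1$, every iterate also has $y_2\le\omega\nu$ and $y_2\le2\mu\le1/2$.

Consider an iterate with $y_2\ge\omega\epsilon$. We claim that the next step does not reach the dual optimum $(1,0)$, and that it leaves

$$y_2^+\ge\frac{y_2^2}{8\omega^2}.\tag{17}$$

*The step is an LLS step.* Here $x_2\ge\nu\ge\epsilon$, so $x_1\ge F\nu$ and $y_1\le\omega/F$. Consequently

$$\frac{\delta_1^2}{\delta_2^2}=\frac{x_2/s_2}{x_1/s_1}\le4\omega y_1^2\le\frac1{8\omega F}.$$

Whether or not 1 and 2 share a layer, this gives $0\le y_1^*\le1/(8\omega F)$. Thus

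$$y_1^+\le(1-\alpha)\frac\omega F+\frac1{8\omega F}<1.$$

The new point is not optimal, so it must satisfy (16). This forces $1-\alpha\ge1/(8\omega^2)$. Since $y_2^*\ge0$, we get $y_2^+\ge y_2/(8\omega^2)$, which implies (17).

*The step is a Newton step.* Solving the Newton equations with $\delta x_3=\delta x_4$, and using $s_3\le s_4$, gives

$$y_2+\delta y_2=\frac{\hat\mu(1/s_3-1/s_4)+x_4/s_4}{x_3/s_3+x_4/s_4}\ge\frac{s_3^2}{s_3^2+\omega s_4^2}\ge\frac{y_2^2}\omega.$$

Since $0\le\alpha\le1$, (17) follows, and the new point is not optimal.

At the start $x_3\le2$, so $y_2\ge(1-\beta)/8$. By (17), the quantity $\log(8\omega^2/y_2)$ at most doubles in each step until $y_2<\omega\epsilon$. The method cannot stop before then, which gives the bound. ∎

Predictor–corrector forms of LIP were given by Megiddo, Mizuno and Tsuchiya [6] and by Monteiro and Tsuchiya [8]. What Theorem 4 adds is the smaller gap. Bondar and Vavasis [3] showed that the condition number of the folding in [2] grows exponentially with the number of folds. In (7), such growth costs only a power of $n$, because $r=O(\log n)$.

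Dadush, Huiberts, Natura and Végh [4] reduced the total step count to $O(n^{5/2}\log n\,\log(\bar\chi_A^*+n))$, where $\bar\chi_A^*\le\bar\chi_A$ is the infimum of the condition number over column scalings. Theorem 1 shows that the exponent of $n$ in such a bound cannot go below $3/2$ for methods that follow segments of $\omega$-central points with $\omega$ fixed. We do not close the interval between these two exponents, and our lower bound does not cover neighborhoods that bound the products $x_is_i$ only from below.
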